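# Exact Decomposition of Generic Overcomplete Tensor Networks: A Square-Root Condition and Polynomial-Time Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *fully-connected tensor network* (FCTN) decomposition joins every two cores by a bond. The product $D_v$ of the bond dimensions at a core therefore soon exceeds its mode size $I_v$, and the core cannot be inverted. We prove that a noiseless tensor with generic cores, of any order and any FCTN-rank, can still be decomposed exactly if $I_v>\sqrt{D_vR_v^3}$ for every $v$, where $R_v$ is the largest bond dimension at $v$. Given only the tensor, our algorithm returns the graph, the bond dimensions and the cores up to gauge. The number of exact arithmetic and eigenvalue operations is polynomial in the number of entries.

For order $N\ge3$, with all bonds equal to $R$ and all modes of size $I$, the condition $I>R^{(N+1)/2}$ suffices for odd $N$. A second algorithm needs $I\ge\frac{N}{N-2}R^{N/2}$ for even $N$. Injective cores would require $I\ge R^{N-1}$. When $R$ is a square, our conditions cover the whole range in which some unfolding is rank deficient, exactly for odd $N$ and up to the factor $N/(N-2)$ for even $N$. We also give applications to completion and randomized compression.

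## I. Introduction

Tucker and tensor train decompositions can be computed by a finite sequence of matrix factorizations, which also reveal their ranks [4], [5]. The FCTN decomposition of Zheng et al. [2] allows a bond between any two modes. A bond of dimension one is an absent edge, so this format contains every tensor network with one core per mode.

FCTN-based recovery methods fall into two branches. Factorization methods fix an FCTN-rank and update the cores alternately [2]. Their guarantees concern convergence to a critical point. Regularization methods penalize the singular values of all balanced unfoldings, either of the tensor [3] or, as in Qin et al. [1], of its gradients. They avoid choosing a rank, but they do not produce the cores. This leaves a basic question: when can the FCTN-rank and the cores be computed from the tensor?

### A. Our Motivations

In this discussion, let all $N$ modes have size $I$ and all bonds have dimension $R$.

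**1) Modeling perspective.** The regularizers of [1], [3] rest on a one-sided inequality: the rank of an unfolding is at most the product of the bonds it cuts. This forces a rank deficiency when $I>R^{\lceil N/2\rceil}$, but does not say that the unfoldings determine the network.

The closest uniqueness result is due to Molnár et al. [6, Thm. 4]; see also [7] for rings. It requires partitions into three injective regions. On the complete graph this forces $I\ge R^{\lceil 2N/3\rceil}$, which is $I\ge R^3$ for the fourth-order tensors studied in [1]. *Our first aim is to identify the network in the range where the balanced unfoldings have low rank.*

**2) Computational perspective.** Sequential SVD constructions for FCTN [3], [8] reshape the inner index of an SVD into several bonds. That index agrees with the true bonds only up to an unknown invertible matrix, so reshaping it need not give the generating cores. For tensor rings, algebraic methods resolve this ambiguity when the cores are injective [9]–[11], and the order of the modes can also be recovered [12].

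Injectivity of an FCTN core requires $I\ge R^{N-1}$. At this same boundary, the Tucker compression used in [1] stops giving any lossless reduction. For the CP decomposition, balanced unfoldings lead to algorithms beyond the analogous boundary [13]. We know of no published counterpart for FCTN. *Our second aim is an exact algorithm for overcomplete cores that is told neither the graph nor the bond dimensions.*

### B. Our Contributions

All results concern noiseless data and exact arithmetic with eigenvalue computations. Polynomial time refers to the number of entries of the tensor.

1) We prove that a generic network on any graph is recovered in polynomial time if $I_v>\sqrt{D_vR_v^3}$ for all $v$ (Theorem III.1). The algorithm repeatedly splits one vertex into two. A discrete mountain pass argument shows that a computable split always exists.

2) For even order and generic cores, we reconstruct the missing slices of each core by intersecting column spaces of balanced unfoldings (Theorem IV.1). For order four with uniform bonds, this lowers the requirement from $R^3$ to $2R^2$.

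3) For uniform bonds and mode sizes, we show that these conditions essentially exhaust the range of rank-deficient unfoldings (Theorem IV.2 and Table I).

4) We derive an explicit sampling set for completing generic tensors. For injective cores, we obtain an exact randomized compression whose central sketch can be much smaller than the Tucker core (Section V).

**Table I.** Conditions for the complete graph with uniform bonds and generic cores.

| Order | Injective cores | Needed by [6, Thm. 4] | Decomposition in this paper | All unfoldings have full rank ($R$ a square) |
|---|---|---|---|---|
| $4$ | $I\ge R^3$ | $I\ge R^3$ | $I\ge 2R^2$ | $I\le R^2$ |
| odd $N\ge3$ | $I\ge R^{N-1}$ | $I\ge R^{\lceil 2N/3\rceil}$ | $I>R^{(N+1)/2}$ | $I\le R^{(N+1)/2}$ |
| even $N\ge4$ | $I\ge R^{N-1}$ | $I\ge R^{\lceil 2N/3\rceil}$ | $I\ge\frac N{N-2}R^{N/2}$ | $I\le R^{N/2}$ |

## II. Notations and Preliminaries

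**1) Notations.** The modes of a real tensor $\mathcal X$ are indexed by a set $V$, initially $V=[N]$. We write $|\mathcal X|$ for its number of entries, $H_v=\mathbb R^{I_v}$, and $H_S=\bigotimes_{v\in S}H_v$. The **generalized unfolding** $X_S$ has rows indexed by the modes in $S$ and columns indexed by those in $S^c$. It is **balanced** if $|S|$ and $|S^c|$ differ by at most one.

**2) FCTN framework.** Given bond dimensions $R_{uv}=R_{vu}\ge1$ and disjoint sets $A,B\subseteq V$, put
$$
R(A,B)=\prod_{u\in A,\,v\in B}R_{uv},\qquad r_S=R(S,S^c),\qquad D_v=r_{\{v\}},\qquad R_v=\max_{u\ne v}R_{uv}.
$$

**Definition II.1 (FCTN decomposition [2]).** A core is a linear map $G_v:\bigotimes_{u\ne v}\mathbb R^{R_{uv}}\to H_v$. It is an $I_v\times D_v$ matrix, whose rows we call slices. The cores represent
$$
\mathcal X=\Big(\bigotimes_vG_v\Big)\Big(\bigotimes_{u<v}\sum_{r=1}^{R_{uv}}e_r\otimes e_r\Big).
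$$
The vector $(R_{uv})$ is the **FCTN-rank**. The pairs with $R_{uv}>1$ are the edges of the **graph**. Two families of cores are **gauge equivalent** if they differ by an invertible matrix $g_{uv}$ at one end of each bond and $g_{uv}^{-T}$ at the other.

Contracting only the cores in $S$ gives a map $M_S:\mathbb R^{r_S}\to H_S$, and
$$
X_S=M_SM_{S^c}^T,\qquad \operatorname{rank}X_S\le r_S. \tag{1}
$$
We call the cut $S$ **tight** if $\operatorname{rank}X_S=r_S$. In that case $M_S$ is injective and $\operatorname{Im}X_S=\operatorname{Im}M_S$.

**Lemma II.1 ([6, Lemma 4]).** *If $M_S$ and $M_{S'}$ are injective, then so is $M_{S\cup S'}$.*

**3) Genericity and computational model.** A statement holds for **generic** cores if it holds outside the zero set of a nonzero polynomial in their entries. An **operation** is an exact arithmetic operation, a comparison, a Gaussian draw, or the computation of the roots of a univariate polynomial. The exponent in $|\mathcal X|^{O(1)}$ is an absolute constant.

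Our algorithms modify the network as they run. A vertex is **closed** if it still carries its generic input core, and **open** if its core is square and invertible. Invertible maps on the modes preserve all unfolding ranks. In statements about ranks we may therefore take the open cores to be identities, and genericity refers to the closed cores alone.

**Lemma II.2.** *Suppose that, at every closed vertex $u$, the product of the bonds crossing the cut $S$ is at most $I_u$. Then $S$ is generically tight.*

All proofs are in the Supplementary Materials.

## III. Vertex-Splitting Algorithm for Arbitrary FCTN-Rank

### A. Proposed Splitting Operation

Consider a partition $V=S\sqcup\{v\}\sqcup S'$ and put
$$
a=R(v,S),\qquad b=R(v,S'),\qquad c=R(S,S').
$$
Then $r_S=ac$ and $r_{S'}=bc$. View the slices of $G_v$ as $a\times b$ matrices $G_{v,i}$. The slices of $\mathcal X$ along mode $v$ are
$$
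X^{(i)}=M_S\,(G_{v,i}\otimes \mathrm{Id}_c)\,M_{S'}^T. \tag{2}
$$
To **split** $v$ is to replace it by two nonadjacent vertices $v'$ and $v''$. The first inherits the bonds to $S$, and the second inherits the bonds to $S'$.

> **Algorithm 1: Splitting One Vertex.**
> **Input:** $\mathcal X$ and $(S,v,S')$.
> 1. Compute column bases $U,U'$ of $X_S,X_{S'}$, and solve $X^{(i)}=UA_iU'^T$.
> 2. Compute the algebra $\mathfrak A=\{(P,Q):PA_i=A_iQ\text{ for all }i\}$. Set $c=\sqrt{\dim\mathfrak A}$, $a=\operatorname{rank}X_S/c$ and $b=\operatorname{rank}X_{S'}/c$.
> 3. Find an idempotent $e=(P_0,Q_0)\in\mathfrak A$ with $\dim\mathfrak Ae=c$.
> 4. Choose bases $(P_s,Q_s)_{s=1}^c$ of $\mathfrak Ae$, $(x_j)_{j=1}^a$ of $\operatorname{Im}P_0$, and $(y_l)_{l=1}^b$ of $\operatorname{Im}Q_0$.
> 5. Form $\hat K=[P_sx_j]_{(j,s)}$ and $\hat L=[Q_sy_l]_{(l,s)}$. Define $F_i$ by $\hat K^{-1}A_i\hat L=F_i\otimes\mathrm{Id}_c$.
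>
> **Output:** the $I_v\times ab$ matrix $F$ with slices $F_i$, and the tensor $\mathcal X'$ with slices $U\hat K(e_je_l^T\otimes\mathrm{Id}_c)\hat L^{-1}U'^T$, indexed by two new modes $j\in[a]$ and $l\in[b]$.

### B. Proposed Decomposition Algorithm

Let $\mathcal X^-$ be the current tensor with the last slice of every closed mode deleted. Call $S$ **flat** if $\operatorname{rank}X_S^-=\operatorname{rank}X_S$. Flatness can be tested without knowing the FCTN-rank.

> **Algorithm 2: Decomposition by Vertex Splitting.**
> **Input:** $\mathcal X$, with all modes closed unless specified otherwise.
> 1. Search for a partition $(S,v,S')$, with $S$ and $S'$ nonempty, such that:
>    - (i) $S$ and $S'$ are flat;
>    - (ii) $v$ is open, or $I_v\ge\rho+2$, where $\rho$ is the ratio of the larger to the smaller of $\operatorname{rank}X_S$ and $\operatorname{rank}X_{S'}$;
>    - (iii) Steps 1–2 of Algorithm 1 give $a,b>1$.
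> 2. If one exists, run Algorithm 1, store $F$, replace $\mathcal X$ by $\mathcal X'$, mark $v',v''$ open, and return to Step 1.
> 3. Write the current tensor as an outer product of vectors and of matrices of rank greater than one. Compute a rank factorization of each matrix.
>
> **Output:** the ranks of these matrices as bond dimensions, and the cores obtained by applying the stored matrices $F$ to the factors in reverse order.

**Algorithm Description:** Sequential Tucker compression shrinks the tensor at each step. Algorithm 2 may enlarge it, because a split reconstructs the slices that $v$ would have if its core were invertible. Splitting continues until the graph consists of disjoint edges and isolated vertices.

Several ingredients have precedents. Molnár et al. [6] identify a bond with an algebra of operators, and compare regions that differ in one vertex. The algebra $\mathfrak A$ is an adjoint algebra, as used in [14]. The flatness test is modeled on flat extensions of moment matrices [15].

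### C. Theoretical Analysis on Exact Recovery

The first three lemmas show that every accepted split is correct.

**Lemma III.1.** *Let the cores be arbitrary. Suppose that $S$ and $S'$ are tight and $\dim\mathfrak A=R(S,S')^2$. With probability one, and in $|\mathcal X|^{O(1)}$ operations, Algorithm 1 returns the tensor of the split network. Its cores away from $v$ are unchanged, its new cores $C',C''$ are invertible, and $G_v=F(C'\otimes C'')$.*

**Lemma III.2.** *Let $S$ and $S'$ be tight. Suppose that $v$ is open, or that $G_v$ is generic and $I_v\ge\max(a/b,b/a)+2$. Then $\dim\mathfrak A=R(S,S')^2$.*

Lemma III.2 is a simple case of the theory of generic quiver representations [16]. We include a direct proof.

**Lemma III.3.** *If the closed cores are generic and their modes have size at least two, then every flat cut is tight.*

The next lemma shows that a split is always available. Stiebitz [17] partitions a graph so that each vertex keeps about half of its neighbors on its own side. We also need a vertex whose bonds are divided almost evenly between the sides. We find it at a saddle of the cut function, in the spirit of thin position [18].

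**Lemma III.4 (Mountain pass).** *Suppose that the graph has a vertex of degree at least two. Then there is a partition $(S,v,S')$ with $a,b>1$ and $\max(a/b,b/a)\le R_v$ such that*
$$
R(u,T^c)^2\le D_uR_u^3\quad\text{for all }u\in T,\quad T\in\{S,\ S',\ S\cup\{v\},\ S'\cup\{v\}\}. \tag{3}
$$

Define
$$
J_v=\max\big\{R(v,A):A\subseteq V\setminus\{v\},\ R(v,A)^2\le D_vR_v^3\big\}.
$$
Thus $J_v\le\min\{D_v,\sqrt{D_vR_v^3}\}$.

**Theorem III.1 (Square-root condition).** *Let $\mathcal X$ have order $N\ge2$, any FCTN-rank $(R_{uv})$, and generic cores. Suppose that $I_v>J_v$ for every $v$.*

*(a) Given only $\mathcal X$, Algorithm 2 returns the FCTN-rank and the cores up to gauge, with probability one, in $|\mathcal X|^{O(1)}$ operations.*

*(b) Every FCTN decomposition of $\mathcal X$ with bond dimensions $R'_{uv}\le R_{uv}$ has $R'=R$ and is gauge equivalent to the given one.*

**Remark III.1.** Suppose that every edge has bond dimension $R$ and the graph has maximum degree $\Delta$. Then $I_v>R^{\lceil\Delta/2\rceil+1}$ suffices, whereas an injective core of degree $\Delta$ needs $I_v\ge R^\Delta$. For the complete graph of odd order, the condition is $I_v>R^{(N+1)/2}$.

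On sparse graphs, the dependence on the maximum degree disappears.

**Theorem III.2 (Sparse networks).** *Let the cores be generic, let every edge have bond dimension $R\ge2$, and let every subgraph have average degree at most an integer $d$. If $I_v>R^{d+3}$ for all $v$, then both conclusions of Theorem III.1 hold. In particular, $I_v>R^9$ suffices for every planar graph.*

## IV. Balanced-Unfolding Algorithm for Even-Order Tensors

For the complete graph of even order with uniform bonds, Theorem III.1 needs $I>R^{N/2+1}$. This gives no gain at order four. We now use all balanced unfoldings together.

### A. Proposed Sequential Expansion Algorithm

Let $N=2k\ge4$, and define the subspace
$$
W_v=\bigcap_{|S|=k,\ v\notin S}\ \operatorname{Im}X_S\otimes H_{V\setminus(S\cup\{v\})}\ \subseteq\ H_{V\setminus\{v\}}. \tag{4}
$$

> **Algorithm 3: Decomposition by Sequential Expansion.**
> **Input:** $\mathcal X$ of even order $N\ge4$.
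> 1. For $v=1,\dots,N$: compute a basis $(Z_j)$ of $W_v$ for the current tensor, write its slices along mode $v$ as $\sum_j(F_v)_{ij}Z_j$, and replace it by the tensor with slices $Z_j$.
> 2. Run Algorithm 2 with all modes open, obtaining cores $\hat C_v$.
>
> **Output:** the bond dimensions from Step 2 and the cores $F_v\hat C_v$.

**Algorithm Description:** The $I_v$ slices of $\mathcal X$ lie in the $D_v$-dimensional space $\operatorname{Im}M_{V\setminus\{v\}}$. When $I_v<D_v$ they do not span it, and (4) supplies the missing directions.

Such intersections are the ground spaces of parent Hamiltonians [19]. The standard argument for evaluating them inverts the overlap of two regions. Here an overlap has at most $k-1$ vertices, and for uniform bonds it is not injective when $I<R^{k+1}$. We use a degeneration of the bonds instead.

### B. Theoretical Analysis on the Recovery Threshold

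Let $B_v=\max\{R(v,A):|A|=k,\ v\notin A\}$.

**Lemma IV.1.** *Let the cores be arbitrary, and let all balanced cuts be tight. Then $\dim W_v\ge D_v$. If equality holds, the expansion at $v$ replaces $G_v$ by an invertible core $C_v$ with $G_v=F_vC_v$, and leaves the other cores unchanged.*

**Lemma IV.2.** *Suppose that $I_u\ge\frac k{k-1}B_u$ at every closed vertex. Then, generically, all balanced cuts are tight and $\dim W_v=D_v$ for every $v$.*

**Theorem IV.1 (Even order).** *Let $\mathcal X$ have even order $N\ge4$, any FCTN-rank, and generic cores. Suppose that*
$$
I_v\ge\frac N{N-2}\,B_v\qquad\text{for every }v.
$$
*Given only $\mathcal X$, Algorithm 3 returns the FCTN-rank and the cores up to gauge, with probability one, in $|\mathcal X|^{O(1)}$ operations. Up to gauge, this is the unique FCTN decomposition of $\mathcal X$ that minimizes the product of all bond dimensions.*

For example, a generic tensor of size $256\times256\times256\times256$ is covered up to $R=11$, where $D_v=1331$. Its cores are injective only up to $R=6$.

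**Theorem IV.2 (Limit of unfolding ranks).** *Let $N\ge3$, let all bonds equal $R$, and let all modes have size*
$$
I\le R^{\lceil N/2\rceil}\Big(\lfloor\sqrt R\rfloor^2/R\Big)^{\lfloor N/2\rfloor-1}.
$$
*Then, for generic cores, every generalized unfolding has full rank.*

**Remark IV.1.** Let $R$ be a square. By (1) and Theorem IV.2, some unfolding of a generic tensor is rank deficient if and only if $I>R^{\lceil N/2\rceil}$. For other $R$ and fixed $N$, the threshold is the same up to a factor that tends to one as $R\to\infty$. This locates the limit of the low-rank prior in [1], [3]. It is not a lower bound against all algorithms.

## V. Related Applications

In this section the FCTN-rank is known. Set $n_v=J_v+1$ for all $v$. If $N\ge4$ is even, we may instead set $n_v=\lceil NB_v/(N-2)\rceil$ for all $v$.

### A. Tensor Completion

**Theorem V.1.** *Let the cores be generic and let $I_v\ge n_v$. Observe the box $\prod_v[n_v]$ and, for each $v$, the entries with $i_v>n_v$ and $i_u\le R_{uv}$ for all $u\ne v$. From these*
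$$
\prod_vn_v+\sum_v(I_v-n_v)D_v
$$
*entries, the cores can be recovered up to gauge with probability one. The number of operations is polynomial in the number of observations. Any fixed set of entries that determines a generic tensor of this FCTN-rank has at least $\sum_vI_vD_v-\sum_{u<v}R_{uv}^2$ elements.*

The gap between these two counts does not depend on the mode sizes.

### B. Randomized Compression

**Theorem V.2.** *Let every core of $\mathcal X$ have full column rank, with no genericity assumed. Let $\Omega_v\in\mathbb R^{n_v\times I_v}$ be independent standard Gaussian matrices. With probability one, the cores can be recovered up to gauge from the sketches*
$$
\mathcal X\times_1\Omega_1\cdots\times_N\Omega_N\qquad\text{and}\qquad \mathcal X\times_{u\ne v}\Omega_u(1{:}R_{uv},:),\quad v\in[N].
$$
*The number of operations is polynomial in their total size $\prod_vn_v+\sum_vI_vD_v$.*

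Here $\mathcal X$ has multilinear rank $(D_1,\dots,D_N)$. At order four with uniform bonds, an exact Tucker core has $R^{12}$ entries, while the central sketch has $16R^8$.

## VI. Conclusions and Future Work

A generic noiseless tensor network can be decomposed exactly once each mode size exceeds the square root of its bond product by a factor $R_v^{3/2}$. For uniform FCTN-rank, the decomposable range essentially coincides with the range in which the balanced unfoldings have low rank.

We have not proved error bounds for noisy or quantized entries, or bounds on bit complexity, and we report no experiments. Quantitative stability of Algorithms 1 and 3 is the natural next step. We also leave open whether generic cores can be recovered efficiently when every unfolding has full rank.

## Supplementary Materials

### A. Proof of Lemma II.2

One example suffices, since rank is lower semicontinuous. At each vertex take the *copy core*. It vanishes unless all noncrossing bond indices equal $1$, and in that case it copies the tuple of crossing indices into the mode index.

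This core fits at each closed vertex by hypothesis. At an open vertex it is obtained by applying a linear map to the mode, which cannot increase the rank. The resulting unfolding is a permutation matrix of order $r_S$, padded with zeros. ∎

### B. Proof of Lemma III.1

By tightness, $M_S=UK$ and $M_{S'}=U'L^{-T}$ with $K,L$ invertible. Then (2) gives $A_i=K(G_{v,i}\otimes\mathrm{Id}_c)L^{-1}$, where $c=R(S,S')$. The map
$$
\iota(h)=\big(K(\mathrm{Id}_a\otimes h)K^{-1},\ L(\mathrm{Id}_b\otimes h)L^{-1}\big)
$$
is an injective algebra homomorphism from $\mathbb R^{c\times c}$ to $\mathfrak A$. It is onto because $\dim\mathfrak A=c^2$. Step 2 therefore finds the true $a,b,c$, and Step 3 asks for the image of a rank-one idempotent.

To find one, draw a Gaussian element $z\in\mathfrak A$. With probability one, its minimal polynomial has $c$ distinct complex roots. A real irreducible factor gives a spectral idempotent $e\in\mathbb R[z]$ for which $\iota^{-1}(e)$ has rank one or two. If the rank is two, then $e\mathfrak Ae\cong\mathbb R^{2\times2}$. Its traceless elements satisfy $x^2=\lambda(x)e$, where $\lambda$ is an indefinite quadratic form. Choose $x$ with $\lambda(x)>0$ and replace $e$ by $\frac12\big(e+x/\sqrt{\lambda(x)}\big)$.

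Now $e=\iota(\xi f^T)$ with $f^T\xi=1$. The bases in Step 4 have the form
$$
(P_s,Q_s)=\iota(h_sf^T),\qquad x_j=K(\alpha_j\otimes\xi),\qquad y_l=L(\beta_l\otimes\xi),
$$
where $h=[h_s]$, $\alpha=[\alpha_j]$ and $\beta=[\beta_l]$ are invertible. Hence
$$
\hat K=K(\alpha\otimes h),\qquad \hat L=L(\beta\otimes h),\qquad F_i=\alpha^{-1}G_{v,i}\beta.
$$
The output slices are $M_S(\alpha e_je_l^T\beta^{-1}\otimes\mathrm{Id}_c)M_{S'}^T$. They form the tensor of the split network with $C'=\alpha^T$ and $C''=\beta^{-1}$. The identity $G_{v,i}=\alpha F_i\beta^{-1}$ says that $G_v=F(C'\otimes C'')$.

Apart from root computations, every step is linear algebra on matrices of size polynomial in $|\mathcal X|$. ∎

### C. Proof of Lemma III.2

Conjugate by $K,L$ as above, and expand $P,Q$ in the matrix units of $\mathbb R^{c\times c}$. This gives $\dim\mathfrak A=c^2\dim\mathfrak E$, where
$$
\mathfrak E=\{(P,Q)\in\mathbb R^{a\times a}\times\mathbb R^{b\times b}:PG_{v,i}=G_{v,i}Q\text{ for all }i\}.
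$$
We must show that $\mathfrak E$ contains only the scalar pairs. By transposition, assume $a\ge b$, and let $t=\lceil a/b\rceil$.

Choose $a\times b$ matrices $Y_1,\dots,Y_t$ whose images span $\mathbb R^a$, with $Y_1$ injective. Add $Y_1\Lambda$ and $Y_1E$, where $\Lambda$ is diagonal with distinct entries and $E$ is the all-ones matrix. Suppose that $PY=YQ$ for these $t+2$ matrices. Then $Q$ commutes with $\Lambda$ and $E$, so $Q=\lambda\,\mathrm{Id}$. The spanning property gives $P=\lambda\,\mathrm{Id}$.

The generic case follows by semicontinuity, since the integer $I_v$ is at least $t+2$. If $v$ is open, its slices span all $a\times b$ matrices, including those just chosen. ∎

### D. Proof of Lemma III.3

Let $t=\operatorname{rank}X_S^-=\operatorname{rank}X_S$. By genericity, $t$ is the largest rank of $X_S$ over all choices of the closed cores.

Choose an invertible $t\times t$ submatrix $\Phi\Psi^T$ of $X_S^-$. Here $\Phi$ consists of rows of $M_S$ and $\Psi$ of rows of $M_{S^c}$. Neither involves the last slice of any closed core.

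Now let those last slices vary arbitrarily. The unfolding still has rank at most $t$, and still contains $\Phi\Psi^T$. Its Schur complement therefore vanishes. Every row $\varphi^T$ of $M_S$ and every row $\psi^T$ of $M_{S^c}$ satisfy
$$
\varphi^T\psi=\varphi^T\Psi^T(\Phi\Psi^T)^{-1}\Phi\psi .
$$
Take the last slices to be coordinate vectors, and select coordinate vectors among the rows of the open identity cores. With all noncrossing bond indices equal to $1$, this makes $\varphi$ any prescribed coordinate vector of $\mathbb R^{r_S}$. The same can be done independently for $\psi$. Thus $\Psi^T(\Phi\Psi^T)^{-1}\Phi=\mathrm{Id}_{r_S}$, so $t\ge r_S$. ∎

### E. Proof of Lemma III.4

Work in a connected component $C$ that contains a vertex of degree at least two. All other components will be placed in $S$, where they satisfy (3) trivially.

Put $w_{uu'}=\log R_{uu'}$, $d_u=\log D_u$ and $m_u=\log R_u$. For $Y\subseteq C$, let $\kappa(Y)$ be the total weight of the edges between $Y$ and $C\setminus Y$. Label the vertices by distinct positive integers and set
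$$
f(Y)=\kappa(Y)+\varepsilon\sum_{u\in Y}2^u .
$$
Choose $\varepsilon>0$ so small that $\kappa(Y)<\kappa(Y')$ implies $f(Y)<f(Y')$. Then $f$ is injective.

*Step 1: a saddle.* Consider paths from $\emptyset$ to $C$ that add or remove one vertex at a time. Choose a simple path that minimizes the maximum of $f$, and let $Y$ be its highest point. Since $C$ is connected, $Y$ is not an endpoint. The two neighbors of $Y$ on the path cannot be joined within $\{f<f(Y)\}$, because that would give a lower path.

Call $u$ *descending* if $f(Y\triangle\{u\})<f(Y)$, and define its gain by $g_u=\kappa(Y)-\kappa(Y\triangle\{u\})$. The edges at $u$ that cross the cut $Y$ have total weight $(d_u+g_u)/2$. Descending vertices have $g_u\ge0$, and all others have $g_u\le0$.

*Step 2: the gains are small.* For $u\ne u'$,
$$
f(Y\triangle\{u,u'\})=f(Y\triangle\{u\})+f(Y\triangle\{u'\})-f(Y)\mp2w_{uu'} .
$$
The sign is minus if $u,u'$ lie on the same side of $Y$, and plus otherwise. The same identity holds for $\kappa$.

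If $u,u'$ are descending and on the same side, then $Y\triangle\{u\}$ and $Y\triangle\{u'\}$ are joined below $f(Y)$ through $Y\triangle\{u,u'\}$. By Step 1, both sides must therefore contain descending vertices.

If $u,u'$ are descending and on opposite sides, then $f(Y\triangle\{u,u'\})>f(Y)$. Otherwise all lower neighbors of $Y$ would be joined below $f(Y)$. Hence $\kappa(Y\triangle\{u,u'\})\ge\kappa(Y)$, that is,
$$
g_u+g_{u'}\le2w_{uu'}. \tag{5}
$$

On each side choose a descending vertex of largest gain. Name these vertices $v$ and $q$ so that $g_v\le g_q$. In a tie, let $v$ be one of larger degree. By (5), a descending $u$ on the side of $v$ has $2g_u\le g_u+g_q\le2w_{uq}$. A descending $u$ on the side of $q$ has $g_u\le2w_{uv}$. Therefore
$$
g_u\le m_u\ \text{ on the side of }v,\qquad g_u\le2m_u\ \text{ on the side of }q,\qquad 0\le g_v\le w_{vq}.
$$

*Step 3: the partition.* Let $S$ be the side of $v$ with $v$ removed, and let $S'$ be the side of $q$.

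- For $u\in S$, the weight from $u$ to $S^c$ is at most $(d_u+g_u)/2+w_{uv}\le d_u/2+3m_u/2$.
- For $u\in S'$, the weight from $u$ to $S'^c$ is at most $d_u/2+m_u$.
- The weights from $v$ to $S$ and to $S'$ are $(d_v-g_v)/2$ and $(d_v+g_v)/2$.

Adding $v$ to either side can only reduce the outgoing weights of its other vertices. This proves (3), and also $1\le b/a=e^{g_v}\le R_v$.

Since $d_v>0$, we have $b>1$. Suppose that $a=1$. Then $d_v=g_v\le w_{vq}$, so $q$ is the only neighbor of $v$ and $g_v=w_{vq}$. By (5), $g_q=g_v$. The tie rule then forces $q$ to have degree one as well. So $C=\{v,q\}$, contrary to the choice of $C$. ∎

### F. Proof of Theorem III.1

*Genericity.* Only finitely many graphs, with their bond dimensions and their open and closed vertices, can arise from splits with $a,b>1$. Require the generic conclusions of Lemmas II.2, III.2 and III.3 for all of them. Require those of Lemma II.2 also after the last slices are deleted. Finally, require every matricization of every input core to have full rank. These are finitely many generic conditions, and none depends on the values of the open cores.

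*Accepted splits are correct.* Suppose inductively that the current tensor is represented by such a network. Since $I_u>J_u\ge1$, Lemma III.3 shows that an accepted partition has $S$ and $S'$ tight. Thus $\rho=\max(a/b,b/a)$, and Lemmas III.2 and III.1 apply.

They preserve the following invariant. For each input vertex $v$,
$$
G_v=\bar F_v\Big(\bigotimes_{x\text{ descended from }v}C_x\Big), \tag{6}
$$
where the $C_x$ are the current cores and $\bar F_v$ is a known composition of the stored matrices. An unsplit vertex is its own descendant, with $\bar F_v=\mathrm{Id}$.

*A split exists.* Suppose that the current graph has a vertex of degree at least two, and take the partition of Lemma III.4. A closed vertex $u$ still has its original bond dimensions. By (3), its crossing product for each of the cuts $S$ and $S'$ is at most $J_u\le I_u-1$. Lemma II.2 shows that both cuts are tight for $\mathcal X^-$, so they are flat by (1).

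If $v$ is closed, put $t=\max(a,b)$. Since $a,b\ge2$,
$$
\rho+2\le t/2+2\le t+1\le J_v+1\le I_v .
$$
The partition therefore satisfies (i)–(iii).

*Cost.* Multiply the bonds at $v$ one at a time until the product first reaches $\sqrt{D_v}$. This product is at most $R_v\sqrt{D_v}$, so it is admissible in the definition of $J_v$. Hence $D_v\le J_v^2<I_v^2$.

The descendants of a split input vertex $v$ have mode sizes with product $D_v$. Every intermediate tensor thus has at most $|\mathcal X|^2$ entries, where $\mathcal X$ is the input. All its modes have size at least two, so it has at most $2\log_2|\mathcal X|$ modes. Each split adds one mode. The number of splits, the number of partitions searched, and the cost of each test are therefore polynomial in $|\mathcal X|$.

*The final step.* At termination every degree is at most one, and all current cores have full column rank. The tensor is an outer product of one vector for each isolated vertex and one matrix $C_xC_y^T$ for each edge. The rank of that matrix is the bond dimension.

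A pair $\{x,y\}$ is an edge exactly when $\operatorname{rank}X_{\{x\}}>1$ and $\operatorname{rank}X_{\{x,y\}}=1$. So the factors can be read off, up to scalars with product one. Any rank factorization of $C_xC_y^T$ has the form $(C_xg,\,C_yg^{-T})$. By (6), the output is gauge equivalent to the input cores. This proves (a).

*Uniqueness.* Let $(G'_v)$ represent $\mathcal X$ with $R'\le R$, and pad these cores with zeros to bond dimensions $R$. Follow one successful run. The hypotheses of Lemma III.1 involve only the current tensor and the bond dimensions, so they also hold for this second representation. It therefore satisfies (6) with the same $\bar F_v$.

Its final cores give rank factorizations of the same matrices, up to scalars with product one. Hence $(G'_v)$ is gauge equivalent to the output. The unfolding of $G_v$ along the bond $uv$ has rank $R_{uv}$, since $I_v>J_v\ge R_v$. This rank is gauge invariant, so no padding occurred. ∎

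If all vertices start open, the same proof applies with no genericity assumption, because every cut is then flat and tight. The cost is polynomial in $2^N\prod_vD_v$.

### G. Proof of Theorem III.2

Only the size bound and the existence of a split need new arguments. We have $\prod_vD_v\le R^{dN}\le|\mathcal X|$, so every intermediate tensor again has at most $|\mathcal X|^2$ entries.

Splitting preserves the bound $d$ on average degrees, because merging descendants keeps edges distinct and does not increase the number of vertices. Take the partition of Lemma III.4. Condition (ii) holds because $\rho\le R$.

Let $T$ be one of the four sets in (3). For $u\in T$, let $o(u)$ and $n(u)$ count its neighbors outside and inside $T$. Then (3) says that $o(u)\le n(u)+3$. Writing $e(\cdot)$ for edge counts, every $A\subseteq T$ satisfies
$$
\sum_{u\in A}o(u)\le e(A,T\setminus A)+2e(A)+3|A|\le e(A,T\setminus A)+(d+3)|A| .
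$$
By the integral max-flow min-cut theorem, the edges entering $T$ extend to edge-disjoint paths within $T$, with at most $d+3$ paths ending at each vertex.

Do this on both sides of the cut $S$. As in [20], choose cores that pass each crossing index along its path and record it in the mode index at the endpoint. Fix all unused bond indices at $1$. These cores fit into $I_u-1\ge R^{d+3}$ coordinates and give rank $r_S$. Open vertices are handled as in Lemma II.2. So $S$ is generically flat, and so is $S'$ by the same argument. The rest of the proof of Theorem III.1 applies.

Planar graphs satisfy the hypothesis with $d=6$. ∎

### H. Proof of Lemma IV.1

The set $V\setminus\{v\}$ is a union of two sets of size $k$. By tightness and Lemma II.1, $M=M_{V\setminus\{v\}}$ is injective.

For $S\subseteq V\setminus\{v\}$, the $S$-unfolding of any $Mz$ factors through $M_S$. Thus $\operatorname{Im}M\subseteq W_v$, and $\dim W_v\ge D_v$.

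If equality holds, then $Z_j=MC_v^Te_j$ for an invertible matrix $C_v$. The slices of $\mathcal X$ are $MG_v^Te_i$, so injectivity of $M$ gives $G_v=F_vC_v$. ∎

### I. Proof of Lemma IV.2

Tightness follows from Lemma II.2. Fix $v$. By Lemma IV.1, it remains to prove that $\dim W_v\le D_v$. Below, $S$ ranges over the $k$-subsets of $V\setminus\{v\}$.

*Step 1: enlarging the parameter space.* Attach a square matrix $\Lambda_e$ to each bond $e$ not incident to $v$. Let $M_S(G,\Lambda)$ be the contraction of the cores in $S$, with $\Lambda_e$ inserted on the bonds internal to $S$. Define $W(G,\Lambda)$ by (4), with $\operatorname{Im}M_S(G,\Lambda)$ in place of $\operatorname{Im}X_S$. The condition
$$
\text{every }M_S(G,\Lambda)\text{ is injective, and }\dim W(G,\Lambda)\le D_v \tag{7}
$$
is Zariski open.

If (7) holds somewhere, it holds at a point where all $\Lambda_e$ are invertible. Absorb each $\Lambda_e$ into one of its two endpoints. This leaves every $\operatorname{Im}M_S$ unchanged, since on a boundary bond of $S$ it only adds an invertible change of basis. Open cores remain invertible and can be reset to identities. So (7) holds at a point with all $\Lambda_e=\mathrm{Id}$, and hence for generic closed cores.

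It therefore suffices to verify (7) when every $\Lambda_e=e_1e_1^T$.

*Step 2: the degenerate network.* For $A\subseteq V\setminus\{u\}$, let $L_u(A)\subseteq\mathbb R^{D_u}$ be spanned by the coordinate vectors whose indices equal $1$ on all bonds to vertices outside $A$. Its dimension is $R(u,A)$. With the chosen $\Lambda$,
$$
M_S=\bigotimes_{u\in S}G_u\big|_{L_u(S^c)} .
$$
These maps are generically injective, since $I_u\ge B_u$.

An intersection of tensor products of subspaces is the tensor product of the intersections. Hence
$$
W(G,\Lambda)=\bigotimes_{u\ne v}Y_u,\qquad Y_u=\bigcap_{|A|=k,\ v\in A,\ u\notin A}G_u\big(L_u(A)\big).
$$
We claim that $Y_u=G_u(L_u(\{v\}))$. This gives $\dim W=\prod_{u\ne v}R_{uv}=D_v$. The claim is immediate if $G_u$ is invertible, so let $u$ be closed.

*Step 3: the local intersection.* Fix $A'$ of size $k-1$ with $v\in A'$ and $u\notin A'$. There are $k$ vertices $x\notin A'\cup\{u\}$. For each of them,
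$$
L_u(A'\cup\{x\})=L_u(A')\oplus E_x,
$$
where the spaces $E_x$ are spanned by disjoint sets of coordinate vectors.

The images of the $E_x$ in $H_u/G_u(L_u(A'))$ are therefore $k$ independently generic subspaces. Each has codimension at least $I_u-B_u\ge I_u/k$. Their codimensions sum to at least $I_u$, so their intersection is zero. Thus $Y_u\subseteq G_u(L_u(A'))$ for every such $A'$.

Now fix one $k$-set $A$ with $v\in A$ and $u\notin A$. Since $G_u$ is injective on $L_u(A)$,
$$
Y_u\subseteq\bigcap_{y\in A\setminus\{v\}}G_u\big(L_u(A\setminus\{y\})\big)=G_u\big(L_u(\{v\})\big).
$$
The reverse inclusion is clear. ∎

### J. Proof of Theorem IV.1

Note that $k/(k-1)=N/(N-2)$. By Lemmas IV.1 and IV.2, each expansion opens one more vertex and gives $G_v=F_vC_v$. After $N$ expansions all vertices are open, so Algorithm 2 recovers the bond dimensions and the $C_v$ up to gauge. The cost is polynomial because $D_v\le B_v^2\le I_v^2$ and $2^N\le|\mathcal X|$.

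Now let $(G'_v)$ be any decomposition of $\mathcal X$, with bond dimensions $R'$. For every balanced cut, $r_S=\operatorname{rank}X_S\le r'_S$. Each pair of vertices crosses the same number of balanced cuts. Multiplying these inequalities therefore gives $\prod R_{uv}\le\prod R'_{uv}$.

Suppose that equality holds. Then every balanced cut is tight for $(G'_v)$. Lemma IV.1 gives $D'_v\le\dim W_v=D_v$ for every $v$. Since $\prod_vD'_v=\prod_vD_v$, all these inequalities are equalities.

Lemma IV.1 thus applies to the second representation at every expansion, and gives $G'_v=F_vC'_v$ with $C'_v$ invertible. With probability one, the output of Algorithm 2 on the expanded tensor is gauge equivalent to both $(C_v)$ and $(C'_v)$. Hence $R'=R$, and the two decompositions are gauge equivalent. ∎

### K. Proof of Theorem IV.2

Let $k=\lfloor N/2\rfloor$ and $q=\lfloor\sqrt R\rfloor$. By transposition it suffices to treat $|S|\le k$. Form $k$ disjoint pairs of vertices, so that each element of $S$ is paired with an element outside $S$.

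Join each pair $\{i,i'\}$ by the following wires:

- the direct bond, of dimension $R$;
- the paths $i,j,i'$ and $i,j',i'$, each of dimension $q$, for every other pair $\{j,j'\}$;
- if $N$ is odd, the path through the unpaired vertex, of dimension $R$.

A bond between two different pairs carries exactly two wires, of total dimension $q^2\le R$. Every other bond carries one wire. The construction therefore fits within FCTN-rank $R$.

Each pair receives total dimension $Rq^{2(k-1)}$ for even $N$, and $R^2q^{2(k-1)}$ for odd $N$. By hypothesis this is at least $I$. So the network represents an outer product of $k$ identity matrices of order $I$, times a nonzero vector if $N$ is odd. Its $S$-unfolding has rank $I^{|S|}$, and the generic rank is no smaller. ∎

### L. Proofs of Theorems V.1 and V.2

The observed box is a generic FCTN tensor with mode sizes $n_v$. Theorem III.1 or IV.1 gives the first $n_v$ slices of every core, in one common gauge.

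Let $N_v$ be the $D_v\times D_v$ submatrix of $M_{V\setminus\{v\}}$ with rows $i_u\le R_{uv}$. For the copy cores of the cut $\{v\}$ it is a permutation matrix, so it is generically invertible. Invertibility is gauge invariant, and $N_v$ can be computed from the recovered slices because $R_{uv}\le n_u$. For each $i_v>n_v$, the observed entries equal $N_v$ times the unknown slice of $G_v$. Solving these systems recovers the cores.

For the lower bound, suppose that $m$ fixed entries determine a generic tensor. The map from cores to these entries has generic fibers of dimension at least $\sum_vI_vD_v-m$. By uniqueness, these fibers are gauge orbits, which have dimension at most $\sum_{u<v}R_{uv}^2$. This proves Theorem V.1.

If $G_v$ has full column rank, then $\Omega_vG_v$ has a density on $\mathbb R^{n_v\times D_v}$. The central sketch therefore has generic cores with probability one, and can be decomposed. The mode-$v$ unfolding of the $v$th side sketch is $G_vN_v^T$, where $N_v$ is now built from the sketched cores. Inverting $N_v$ proves Theorem V.2. ∎
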